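# Mixing Determines What Frequency Calibration Costs in Conformal Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals issued after an announced break face two tests. The next interval should cover at the stated rate, and the misses so far should number close to their target. Li (2026) gave one restart for each test and asked whether one method can pass both at their best rates. For independent errors it cannot, and the exponents of the trade-off are now known. We determine the trade-off under dependence, and its exact value under independence. Suppose the miss count after $n$ forecasts must stay within $K_n$ of target on every data sequence, and the errors have $\beta$-mixing coefficients at most $b(j)$. The best attainable coverage error of the $n$th interval then has order $\min_{v\le K_n}\{v^{-1}\sum_{j<v}b(j)+v/n\}$. This holds for every profile $b$, without stationarity and without logarithmic loss. For independent errors a finite recursion gives the minimax value at every horizon, and a scalar differential equation gives its sharp limiting constant. An allowance of order $\sqrt n$, which costs nothing in rate, always costs a constant factor.

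## 1 Introduction

A prediction interval comes with a promise, for example that it contains the outcome nine times in ten. A trader who acts on tomorrow's interval reads this as a statement about that one interval. A supervisor who counts last quarter's misses reads it as a statement about the record. Following Li (2026), we call the first reading conformal reliability and the second frequency calibration. When the process changes on an announced date, both must be rebuilt from the forecast errors, or scores, that arrive afterwards.

Li (2026) serves each reading with its own restart. A sample quantile of the $n$ scores since the break has reliability gap $O(n^{-1/2})$ for independent scores, which is the minimax order, and $O(\log n/\sqrt n)$ under geometric mixing. Adaptive conformal inference (ACI; Gibbs and Candès, 2021), restarted at the date, has frequency gap $O(1/n)$ on bounded scores. That paper leaves open the case of polynomial mixing, and whether one method attains both rates.

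Gui, Barber and Ma (2026) and Liang, Ren and Chen (2026) have since settled the second question for independent scores, up to constant factors. A frequency gap of order $n^{-x}$ allows a reliability gap of order $n^{-y}$ exactly when $y\le\min(1/2,\,1-x)$. Forecast errors in a time series are rarely independent, however, and exponents do not say what a given tolerance on the miss count costs. We ask for the best reliability that such a tolerance leaves.

1. **One budget for the record.** In Section 2 we express frequency calibration as a budget on the miss count, to be kept on every score sequence.
2. **The minimax rate at every mixing profile.** In Section 3 we prove matching upper and lower bounds for every budget and every $\beta$-mixing profile, with constants that depend only on the coverage level. The upper bound holds at each forecast. The independent trade-off survives under summable mixing, and slower mixing changes both of its exponents.
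3. **The exact value for independent scores.** In Section 4 we show that every method is dominated, in the worst case and at all forecasts at once, by one that uses only ranks. A finite recursion then gives the minimax value.
4. **The sharp constant.** We also find there the limiting constant for growing budgets below, at and above the critical order $\sqrt n$.

## 2 Problem setup

We work in one cell, the stretch from one announced break to the next, and number its forecasts $t=1,2,\dots$. A frozen forecaster $\hat f$ gives scores $s_t=|Y_t-\hat f(X_t)|$. A method chooses a threshold $\hat q_t\in[-\infty,\infty]$ from the earlier scores and an independent random seed, and issues $\{y:|y-\hat f(X_t)|\le\hat q_t\}$. Its miss indicator is $e_t=\mathbf 1\{s_t>\hat q_t\}$. The target miss rate is $\alpha\in(0,1)$, and we write
$$\theta=1-\alpha,\qquad h=\min(\alpha,\theta),\qquad \sigma^2=\alpha\theta .$$

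Informally, the class below asks that the scores keep one law and that distant scores be nearly independent. The coefficient $\beta(A,B)$ of two random elements is the total variation distance between their joint law and the product of their marginals.

**Definition 1 (Mixing class).** A *profile* is a nonincreasing function $b:\{0,1,\dots\}\to[0,1]$ with $b(0)=1$. The class $\mathcal H_b$ contains every cell whose scores share a continuous distribution function $F$ and satisfy
$$\beta\big((s_i)_{i\le t},\,(s_i)_{i\ge t+j}\big)\le b(j)\qquad\text{for all }t,j\ge1 .$$
We write $\mathcal H_0$ for the class of independent scores, and $\bar b(v)=v^{-1}\sum_{j=0}^{v-1}b(j)$.

The two gaps are those of Li (2026). A budget caps the second at every time.

**Definition 2 (Two gaps and a budget).** The *reliability gap* is $\Delta_t=\mathbb E|F(\hat q_t)-\theta|$. The *surplus* is $S_t=\sum_{i\le t}(e_i-\alpha)$, and the *frequency gap* is $|S_t|/t$. A *budget* is a nondecreasing sequence $K_t\ge1$ with $K_t/t$ nonincreasing. A method *keeps* the budget if, on every score sequence, $|S_t|\le K_t$ for all $t$ with probability one.

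A constant budget is ACI's guarantee. The budget $K_t=t$ restricts nothing.

**Conventions.** The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. A method may use data from before the break. In the lower bounds we give those data a fixed law independent of the cell, so they count as part of the seed. Li (2026) also bounds the density on some neighbourhood of the quantile. Our upper bounds need no density, and the laws in our lower bounds have density in $[1/2,3/2]$ on such a neighbourhood. Every result therefore also holds with that condition added.

### 2.1 The two methods

The first method is for dependent scores. It normally issues a quantile of past scores. After an alarm it issues full or empty intervals until the surplus is repaid. The alarms come from the following rule, which has a periodic trigger and two triggers that each need two large deviations close together.

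**Definition 3 (Alarm rule).** Given $M=2^k$, set $\delta_\ell=(2^\ell/M)^{1/5}$ for $0\le\ell\le k$, and draw $\omega$ uniformly from $\{0,\dots,M-1\}$. A *grid interval* of level $\ell$ is a set of positive integers $(i-2^\ell,i]$ with $i\equiv\omega\pmod{2^\ell}$. The rule reads numbers $y_1,y_2,\dots\in[-1,1]$, and we write $y(J)=\sum_{i\in J}y_i$. It raises an alarm at $i$ if any of the following holds.

- **(A1)** $i\equiv\omega\pmod M$.
- **(A2)** For some $1\le\ell\le k$, the index $i$ ends a grid interval of level $\ell$ whose two halves $J$ both have $|y(J)|>\delta_\ell$.
- **(A3)** For some $0\le\ell\le k$ and some index $j\in[i-2^\ell,i)$, both $|y_i|>\delta_\ell$ and $|y_j|>\delta_\ell$.

Let $w_n$ be the smallest power of two $v$ with $\bar b(v)\le v/n$. Let $\underline K_n$ be the largest power of two not exceeding $K_n$. Put $u_n=\min(w_n,\underline K_n)$ and $D=1024$.

**Algorithm 1 (The alarmed quantile).** The inputs are $\alpha$, the profile $b$ and the budget $K$. Cut time into epochs $(n,2n]$ for $n=1,2,4,\dots$, and call an epoch *active* if $u_n\ge D$.

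1. Raise an alarm at times $0$ and $1$ and at every time of an inactive epoch.
2. In an active epoch, take the $\lceil\theta n/8\rceil$th smallest score in each of the stretches $(0,n/8]$, $(n/4,3n/8]$ and $(n/2,5n/8]$. The *base threshold* $q$ is the median of these three.
3. Cut that epoch into blocks of length $v=u_n/D$. Let $M$ be the largest power of two not exceeding $\min\{1/\bar b(v),\,n/(2v)\}$.
4. At the end of each block, compute the block's average of $\mathbf 1\{s_t>q\}-\alpha$, whatever thresholds were issued. Feed the odd blocks to one fresh copy of the alarm rule and the even blocks to another. An alarm is dated at the last time of its block.
5. Call forecast $t$ *forced* if there is an alarm at $t-1$, or if forecast $t-1$ was forced and $|S_{t-1}|>1$. A forced forecast uses $\hat q_t=+\infty$ if $S_{t-1}\ge0$ and $\hat q_t=-\infty$ otherwise. Any other forecast uses the base threshold of its epoch.

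The second method is for independent scores. It is split conformal prediction with a randomized rank (Vovk, Gammerman and Shafer, 2005), run at a level that responds to past misses, as in Liu (2026). Our contribution is the choice of levels and the proof that nothing does better.

**Algorithm 2 (The steered quantile).** The input is a sequence of levels $p_t\in[0,1]$, each a function of $e_1,\dots,e_{t-1}$.

1. Round $tp_t$ up or down at random to an integer $r_t$ with mean $tp_t$.
2. Let $\hat q_t$ be the $r_t$th largest of $s_1,\dots,s_{t-1}$, with $\hat q_t=+\infty$ if $r_t=0$ and $\hat q_t=-\infty$ if $r_t=t$.

## 3 The rate under mixing

This section shows that one quantity governs the trade-off,
$$\Psi_n=\min_{v\in\mathbb N,\ 1\le v\le K_n}\Big\{\bar b(v)+\frac vn\Big\}.$$

Intuitively, the misses of the true quantile can wander a distance $v$ from target in about $v/\bar b(v)$ forecasts. Repaying that distance takes about $v$ forecasts, so a share $\bar b(v)$ of the intervals is spent on repayment. A larger $v$ lowers this share, until $v$ reaches the budget or the error of the estimated quantile takes over.

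**Theorem 1 (Reliability gap of the alarmed quantile).** For every profile $b$ and every budget $K$, Algorithm 1 keeps the budget and satisfies
$$\sup_{\mathcal H_b}\Delta_n\le C\,\Psi_n\qquad\text{for every }n\ge1 .$$

The frequency guarantee needs no bound on the scores. The reliability guarantee holds at each forecast, even though the dependence may change over time.

Intuitively, a cell may contain hidden runs of scores that all fall on one side of the quantile. Such runs make the quantile hard to estimate, and they also push the surplus against the budget.

**Theorem 2 (Lower bound for every method).** Fix a profile $b$ and a budget $K$. Let a method satisfy $\mathbb E|S_t|\le K_t$ for all $t$ on every cell of $\mathcal H_b$. Then
$$\sup_{\mathcal H_b}\ \frac1n\sum_{t=n+1}^{2n}\Delta_t\ge c\,\Psi_n\qquad\text{for every }n\ge1 .$$

Thus keeping the budget only in expectation, and only on the class, does not improve the order. The bound must involve more than one forecast, since a method can clear its surplus just before any single date.

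**Corollary 1 (Minimax rate under a budget).** Among methods that keep $K$, the minimax rate of the reliability gap over $\mathcal H_b$ is $\Psi_n$, in the sense of Theorems 1 and 2. Up to constants that depend on $b$, it takes the following values.

| profile | minimax rate $\Psi_n$ |
|---|---|
| $\sum_j b(j)<\infty$ | $K_n^{-1}+n^{-1/2}$ |
| $b(j)\asymp j^{-1}$ | $K_n^{-1}\log(2K_n)+\sqrt{\log(2n)/n}$ |
| $b(j)\asymp j^{-a}$ with $0<a<1$ | $K_n^{-a}+n^{-a/(1+a)}$ |

In the last case, for $x\in[0,1]$, one method can have frequency gap $O(n^{-x})$ on every sequence and reliability gap $O(n^{-y})$ on the class if and only if
$$y\le a\,\min\Big(1-x,\ \frac1{1+a}\Big).$$

The first row includes geometric mixing. At $K_t=t$ it removes the logarithm that separates the upper and lower bounds of Li (2026). At other budgets it extends the independent trade-off to that paper's whole class. The last row shows that slow mixing moves the point at which the budget starts to cost, from $x=1/2$ to $x=a/(1+a)$. It also shows that the unconstrained minimax exponent is $a/(1+a)$, larger than the $a/2$ that Li (2026) borrows without proof.

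## 4 The exact price under independence

For independent scores we can replace orders by equalities. Let $B_t$ be binomial with $t$ trials and success probability $\alpha$, and put
$$c_t(p)=\mathbb E\,|p-B_t/t| .$$

Intuitively, the worst law of the scores lets a method learn nothing beyond their ranks. The method's only real choice is then the probability of the next miss, and $c_t$ prices that choice.

**Theorem 3 (Exact minimax value).** Fix a budget $K$ and a horizon $T$.

(a) On every cell of $\mathcal H_0$, Algorithm 2 has $\mathbb P(e_t=1\mid e_1,\dots,e_{t-1})=p_t$ and $\Delta_t=\mathbb E\,c_t(p_t)$.

(b) Take any method that keeps $K$ through time $T$. There are levels for which Algorithm 2 keeps $K$ through $T$ and, at every $t\le T$, has gap at most that method's $\sup_{\mathcal H_0}\Delta_t$.

(c) For weights $a_t\ge0$, the minimum of $\sup_{\mathcal H_0}\sum_{t\le T}a_t\Delta_t$ over methods that keep $K$ through $T$ equals $V_0(0)$. Here $V_t(x)=\infty$ whenever $t\ge1$ and $|x|>K_t$. At all other points $V_T(x)=0$ and, with $0\cdot\infty=0$,
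$$V_{t-1}(x)=\min_{r\in\{0,\dots,t\}}\Big\{a_t\,c_t\big(\tfrac rt\big)+\tfrac rt\,V_t(x+\theta)+\big(1-\tfrac rt\big)V_t(x-\alpha)\Big\}.$$

With unit weights, part (c) gives the exact value, among randomized threshold methods, of the cumulative criterion whose order Gui, Barber and Ma (2026) found.

Intuitively, at large $t$ the scaled surplus $S_t/(\sigma\sqrt t)$ is a diffusion that the method must steer inside an interval, and a differential equation gives the least cost of steering. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
$$H(w)=2\varphi\Big(\Phi^{-1}\Big(\frac{1+w}2\Big)\Big),\qquad H(\pm1)=0,\qquad \lambda_0=H(0)=\sqrt{2/\pi}.$$
For $0<\kappa<\infty$, let $\Lambda(\kappa)$ be the unique $\lambda>\lambda_0$ for which the solution of
$$g'(x)=2\lambda+x\,g(x)-2H(g(x)),\qquad g(0)=0,\tag{1}$$
first reaches $1$ at $x=\kappa$. Put $\Lambda(\infty)=\lambda_0$. Appendix A.5 shows that $\Lambda$ is well defined, continuous and strictly decreasing on $(0,\infty]$, with $\Lambda(\kappa)\sim1/(2\kappa)$ as $\kappa\to0$.

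**Theorem 4 (Sharp constant).** Let the budget satisfy $K_t\to\infty$ and $K_t/(\sigma\sqrt t)\to\kappa\in[0,\infty]$. With the infimum taken over all methods that keep $K$,
$$\inf\ \limsup_{t\to\infty}\ K_t\sup_{\mathcal H_0}\Delta_t=\frac{\alpha(1-\alpha)}2\qquad\text{if }\kappa=0,$$
$$\inf\ \limsup_{t\to\infty}\ \sqrt t\,\sup_{\mathcal H_0}\Delta_t=\sqrt{\alpha(1-\alpha)}\ \Lambda(\kappa)\qquad\text{if }0<\kappa\le\infty .$$
Algorithm 2 approaches each infimum with levels that depend only on $t$ and the current miss count.

Such a budget is therefore asymptotically free exactly when $\kappa=\infty$. At any finite $\kappa>0$ it multiplies the gap by $\Lambda(\kappa)/\lambda_0>1$, a cost that rates do not show. At $\alpha=0.1$ the best gap is about $0.045/K_t$ under a tight budget and $0.239/\sqrt t$ under a loose one. The bounds of Li (2026) place the unconstrained constant between $0.014$ and $0.71$.

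## 5 Related work

**The trade-off for independent scores.** Angelopoulos, Barber and Bates (2024) combine coverage in the long run with convergence of the threshold by letting ACI's step decay. Gui, Barber and Ma (2026) prove that a frequency gap of order $T^{-x}$ makes the minimax cumulative reliability gap of order $T^{\max(1/2,x)}$. They attain it by overriding split conformal prediction with full or empty sets. We borrow that device, and their view of the gap as disagreement with an oracle. Liang, Ren and Chen (2026) attain the optimal exponents at each forecast, in root mean square, by adjusting the quantile level with a barrier. Liu (2026) finds the order of the excess set size that a one-sided miss quota forces. That paper uses the rank device of Algorithm 2, and a lower bound over disjoint windows like one step of Appendix A.3. These results give orders for independent scores. We give the order at every mixing profile, and the exact value under independence.

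**Estimation under mixing.** Blocking and coupling go back to Berbee (1979) and Yu (1994). The exponent $a/(1+a)$ appears in upper bounds for empirical processes under slow mixing (Deb and Mukherjee, 2024). The median of separate estimates is a standard way to lighten tails (Nemirovsky and Yudin, 1983). Our alarm rule is an online form of Chentsov's idea of controlling a path through the smaller of two adjacent increments (Billingsley, 1999). None of these works constrains a miss count.

**Ranks and control.** Optimal equivariant estimation of a single quantile is classical (Zieliński, 2004; Malinovsky and Rinott, 2011), and we claim no novelty for Theorem 3 with one forecast and no budget. The reduction to ranks by Ramsey's theorem follows Moran, Snir and Manber (1985) and Correa, Dütting, Fischer and Schewior (2022). Equation (1) is the optimality equation of an ergodic control problem of the kind studied by Karatzas (1983). Matching prescribed marginals with a Markov process is a discrete form of an idea of Gyöngy (1986). We combine these tools to control the gap at each forecast under a budget.

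## 6 Limitations and broader impacts

Algorithm 1 needs an upper bound on the mixing profile. Its constants are large, and it issues a full or empty interval with probability $O(\Psi_n)$. It establishes the rate and is not tuned for use, and we report no experiments. Our gap is an $L^1$ distance, so Theorem 1 does not contain the root mean square bound of Liang, Ren and Chen (2026). The cells that prove Theorem 2 share one marginal but need not be stationary. The laws that prove Theorem 3 have irregular supports, so on a smooth subclass the minimax values may be smaller.

**Broader impacts.** A supervisor who tightens the tolerance on a miss count makes individual intervals less reliable, and our results say by how much. Under dependence the gap compares a threshold with the marginal law of the scores. It should not be read as coverage conditional on the past.

## 7 Conclusion

Under a budget on the miss count, the best reliability gap has order $\min_{v\le K_n}\{\bar b(v)+v/n\}$ at every mixing profile. For independent scores a recursion on the surplus gives its exact value, and equation (1) gives the constant at the critical budget. It remains open whether one method can attain $\Psi_n$ at every forecast without being told the profile.

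## References

- Angelopoulos, A. N., Barber, R. F. and Bates, S. (2024). Online conformal prediction with decaying step sizes. arXiv:2402.01139.
- Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts, Amsterdam.
- Billingsley, P. (1999). *Convergence of Probability Measures*, second edition. Wiley.
- Correa, J., Dütting, P., Fischer, F. and Schewior, K. (2022). Prophet inequalities for independent and identically distributed random variables from an unknown distribution. *Mathematics of Operations Research* 47.
- Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.
- Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Gui, Y., Barber, R. F. and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.
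- Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probability Theory and Related Fields* 71.
- Karatzas, I. (1983). A class of singular stochastic control problems. *Advances in Applied Probability* 15.
- Li, K. (2026). Announced breaks separate conformal reliability from frequency calibration. arXiv:2610.23917.
- Liang, J., Ren, Z. and Chen, Y. (2026). Tradeoff between long-term and training-conditional coverage in online conformal prediction. arXiv:2612.42565.
- Liu, M. (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.
- Malinovsky, Y. and Rinott, Y. (2011). Best invariant and minimax estimation of quantiles in finite populations. *Journal of Statistical Planning and Inference* 141.
- Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* 32.
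- Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Ramsey, F. P. (1930). On a problem of formal logic. *Proceedings of the London Mathematical Society* 30.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22.
- Zieliński, R. (2004). *Optimal Quantile Estimators: Small Sample Approach*. IMPAN preprint 653.

## Appendix A. Full proofs

We use four standard facts.

- **Coupling (Berbee, 1979).** Suppose $\beta((Y_1,\dots,Y_{i-1}),Y_i)\le\beta$ for random vectors $Y_1,\dots,Y_m$ and all $i\ge2$. Their joint law is within $(m-1)\beta$ of the product of the marginals in total variation. On an extended space there are also independent $Y_i^*$ with the same marginals and $\mathbb P(Y_i^*\ne Y_i)\le\beta$.
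- **Two points (Tsybakov, 2009, Lemma 2.6).** Any two laws satisfy $\int\min(dP_0,dP_1)\ge\frac12\exp\{-\mathrm{KL}(P_1\|P_0)\}$.
- **Ramsey (1930).** If the $t$-element subsets of an infinite set receive finitely many colours, some infinite subset has all its $t$-element subsets of one colour.
- **Ranks.** On $\mathcal H_0$, let $R_t$ be the rank from the top of $s_t$ among $s_1,\dots,s_t$. The $R_t$ are independent, $R_t$ is uniform on $\{1,\dots,t\}$, and $(R_1,\dots,R_t)$ is independent of the order statistics of $s_1,\dots,s_t$.

### A.1 The scales and Corollary 1

The function $\bar b$ is nonincreasing, $v\bar b(v)$ is nondecreasing and at least one, and $b(v)\le\bar b(v)$. In particular $\bar b(rv)\ge\bar b(v)/r$ for integers $r\ge1$. The sequence $\Psi_n$ is nonincreasing.

**Lemma 1.** We have $w_n<2n$, with $w_n\le n$ when $n$ is a power of two. Moreover
$$\bar b(u_n)\ge\bar b(w_n)\ge\frac{w_n}{4n}\ge\frac{u_n}{4n},\qquad u_n\le u_{2n}\le2u_n,\qquad \tfrac12\,\bar b(u_n)\le\Psi_n\le5\,\bar b(u_n).$$

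*Proof.* Every $v\ge n$ satisfies $\bar b(v)\le v/n$, which gives the first sentence. If $w_n\ge2$, minimality gives $\bar b(w_n)\ge\bar b(w_n/2)/2>w_n/(4n)$. If $w_n=1$, then $\bar b(w_n)=1$ and the same bound holds.

Clearly $w_n\le w_{2n}$. Since $\bar b(2w_n)\le w_n/n=2w_n/(2n)$, also $w_{2n}\le2w_n$. From $K_n\le K_{2n}\le2K_n$ we get $\underline K_n\le\underline K_{2n}\le2\underline K_n$. This proves the claim on $u_{2n}$.

The choice $v=u_n$ gives $\Psi_n\le5\bar b(u_n)$. Now take any integer $v\le K_n$. If $v\le2u_n$, then $\bar b(v)\ge\bar b(u_n)/2$. If $v>2u_n$, then $u_n=w_n$ because $K_n<2\underline K_n$, and so $v/n\ge w_n/n\ge\bar b(u_n)$. ∎

Thus $\Psi_n\asymp\max\{\bar b(\underline K_n),\bar b(w_n)\}$, where $\bar b(w_n)\asymp w_n/n$. In the three rows of Corollary 1, $\bar b(v)$ has order $1/v$, $\log(2v)/v$ and $v^{-a}$. Hence $w_n$ has order $\sqrt n$, $\sqrt{n\log(2n)}$ and $n^{1/(1+a)}$, which gives the table. The statement on exponents follows from Theorems 1 and 2 with $K_t$ a constant multiple of $t^{1-x}$.

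### A.2 Proof of Theorem 1

**Lemma 2 (The alarm rule).**

(a) If an interval $I$ of indices contains no alarm, then $|y(I)|\le146$.

(b) Let the $y_i$ be independent of $\omega$, with common mean $\mu$ and variances at most $2/M$. Suppose $\beta((y_j)_{j\le i},(y_j)_{j>i})\le1/M$ for all $i$. Then each index carries an alarm with probability at most $CM^{-1}\{1+(M|\mu|)^{5/4}\}$.

*Proof.* We use $\sum_{j\le\ell}\delta_j\le8\delta_\ell\le8$ and $2^\ell=M\delta_\ell^5$.

(a) Let $J\subseteq I$ be a grid interval of level $\ell\ge1$. By (A2), the sum over one of its halves is at most $\delta_\ell$ in absolute value. Repeating the argument in the other half gives
$$|y(J)|\le\max_{i\in J}|y_i|+8\delta_\ell ,\tag{2}$$
which also holds at level zero.

By (A1), $I$ contains no grid interval of level $k$. The maximal grid intervals in $I$ partition it into at most two chains of adjacent intervals. Levels strictly increase from left to right in the first chain and from right to left in the second.

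Take one chain $J_1,\dots,J_r$, with levels $\ell_1<\dots<\ell_r<k$, and let $Y_a=\max_{i\in J_a}|y_i|$. The union $J_1\cup\dots\cup J_a$ is an interval shorter than $2^{\ell_a+1}$. So (A3) at level $\ell_a+1$ gives $\min(Y_a,\max_{a'<a}Y_{a'})\le\delta_{\ell_a+1}$ for $a\ge2$. Hence
$$\sum_aY_a=\max_aY_a+\sum_{a\ge2}\min\Big(Y_a,\max_{a'<a}Y_{a'}\Big)\le1+8 .$$
By (2) the chain contributes at most $9+64=73$, and two chains contribute at most $146$.

(b) If $|\mu|>\delta_0/2$, then $M^{-1}(M|\mu|)^{5/4}\ge2^{-5/4}$ and there is nothing to prove. Assume $|\mu|\le\delta_0/2$. Let $J$ be an interval with $|J||\mu|\le\delta_\ell/2$. Passing to the product law and applying Chebyshev's inequality gives
$$\mathbb P(|y(J)|>\delta_\ell)\le\frac{|J|}M+\frac{8|J|}{M\delta_\ell^2}\le\frac{9|J|}{M\delta_\ell^2}.\tag{3}$$

Event (A1) has probability $1/M$.

For (A3), make $y_i$ independent of $(y_j)_{j<i}$, at a cost of $1/M$. A union bound over $\ell$ and $j$, with (3) for single indices, bounds the probability by
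$$\frac1M+\sum_\ell\frac{81\cdot2^\ell}{M^2\delta_\ell^4}=\frac1M+\frac{81}M\sum_\ell\delta_\ell\le\frac CM .$$

For (A2), the index $i$ ends a grid interval of level $\ell$ with probability at most $2^{-\ell}$, independently of the $y_j$. Suppose first that $2^\ell|\mu|\le\delta_\ell$. By (3), each half of $(i-2^\ell,i]$ exceeds $\delta_\ell$ with probability at most $9\delta_\ell^3$, so both do with probability at most $81\delta_\ell^6+1/M$. These levels contribute at most
$$\sum_\ell2^{-\ell}\Big(81\delta_\ell^6+\frac1M\Big)=\sum_\ell\frac{81\delta_\ell+2^{-\ell}}M\le\frac CM .$$
Every other level has $\delta_\ell^{-4}<M|\mu|$, that is, $2^{-\ell}<M^{-1}(M|\mu|)^{5/4}$. The sum of $2^{-\ell}$ over those levels is at most twice this bound. ∎

**The budget.** By Lemma 1 the inactive epochs come first, so every unforced forecast lies in an active epoch. In an active epoch $v$ is a power of two with $v\le n/D$. Each parity has $n/(2v)\ge M$ blocks, so by (A1) every epoch contains an alarm.

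A forced forecast lowers $|S|$ by at least $h$ if $|S|>1$, and otherwise leaves $|S|\le1$. We show by induction on $t$ that, on every score sequence,
$$|S_t|\le u_n\le K_t\qquad\text{for }t\text{ in the epoch }(n,2n].\tag{4}$$
We have $|S_1|\le1$. A forced forecast preserves the bound, because $u_n\ge1$ is nondecreasing along epochs.

Let $t$ be unforced, and let $a$ be the last forced time before it. Then $|S_a|\le1$. The interval $(a,t-1]$ contains no alarm, so it meets at most two epochs. Both are active, with blocks no longer than $v=u_n/D$. In each of them the interval consists of at most two partial blocks and a run of whole blocks. Lemma 2(a), applied to both parities, bounds the change of the surplus within one epoch by $(2\cdot146+2)v=294v$. Hence $|S_t|\le1+588v+1\le Dv$, which is (4).

**The base threshold.** Fix a cell of $\mathcal H_b$ and an active epoch. Indicators of events about scores $j$ apart have covariance at most $b(j)$. So an average of such indicators over $v$ consecutive scores has variance at most $2\bar b(v)\le2/M$.

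Take one of the three stretches, and for $z\in[0,1]$ let $\widehat P(z)$ be the share of its scores with $F(s_i)\le z$. Cut the stretch into blocks of length $v$, with $n/(16v)$ blocks of each parity. Coupling the blocks of each parity to independent ones gives
$$\mathbb E|\widehat P(z)-z|\le b(v)+\sqrt{\frac2M\cdot\frac{16v}n}\le\frac5M .$$
Let $q'$ be the order statistic taken from this stretch. If $F(q')>\theta+x$, then $\widehat P(\theta+x)<\theta$. If $F(q')<\theta-x$, then $\widehat P(\theta-x)\ge\theta$. Markov's inequality gives $\mathbb P(|F(q')-\theta|>x)\le10/(Mx)$ for $x>0$.

The three stretches and the epoch are separated by gaps of at least $n/8\ge v$. Their joint law is therefore within $3/M$ of the product law $\mathbb P^*$ of these four groups. Put $\mu=\theta-F(q)$. The median errs by more than $x$ only if two of the three order statistics do, so
$$\mathbb P^*(M|\mu|>x)\le300/x^2 .$$
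Thus $\mathbb E^*(M|\mu|)^{5/4}\le C$ and $\mathbb E^*|\mu|\le C/M$.

**The chance of an alarm.** Under $\mathbb P^*$ and given $q$, the block averages of either parity satisfy the conditions of Lemma 2(b) with mean $\mu$. So each block carries an alarm with $\mathbb P^*$-probability at most $C/M$. Returning to the true law adds at most $3/M$ to this probability and to $\mathbb E|\mu|$. Lemma 1 gives $1/M\le2\max\{\bar b(v),2v/n\}\le2D\,\bar b(u_n)$. Therefore, in every active epoch,
$$\mathbb E|F(q)-\theta|\le C\,\bar b(u_n),\qquad\mathbb P(\text{a given block carries an alarm})\le C\,\bar b(u_n).\tag{5}$$

**The gap.** Let $t\in(n,2n]$. We claim that $\Delta_t\le C\bar b(u_n)$. If $u_n<2D$ or $u_n\ge hn/2$, then $\bar b(u_n)\ge\max\{1/u_n,\,u_n/(4n)\}\ge c$ and the claim is trivial. Assume neither holds.

Suppose forecast $t$ is forced, and let $a\le t-1$ be the last alarm before it. Each forecast $i$ with $a<i<t$ is forced and ends with $|S_i|>1$, so it lowered $|S|$ by at least $h$. By (4), $t-1-a\le u_n/h<n/2$.

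Thus $a$ lies in $(n/2,n]$ or $(n,2n]$. Both epochs are active, and their blocks end at multiples of $u_n/(2D)$. At most $2D/h+1$ such multiples lie in $[t-1-u_n/h,\,t-1]$. By (5) and $\bar b(u_{n/2})\le2\bar b(u_n)$, forecast $t$ is forced with probability at most $C\bar b(u_n)$. Hence
$$\Delta_t\le\mathbb P(t\text{ is forced})+\mathbb E|F(q)-\theta|\le C\,\bar b(u_n).$$
Finally, $\bar b(u_n)\le2\bar b(u_{2n})\le4\Psi_{2n}\le4\Psi_t$, and $\Delta_1\le1\le\Psi_1$. ∎

### A.3 Proof of Theorem 2

Write $\mathcal D$ for the supremum in the theorem. By Lemma 1 it suffices to show that $\mathcal D\ge c\,\bar b(w_n)$ and $\mathcal D\ge c\,\bar b(\underline K_n)$.

**The construction.** Fix a scale $v=2^k$ and a tilt $\eta\in\{0,h/2\}$. Put $m_0=1$, and define $m_1,\dots,m_k\ge0$ by
$$\sum_{j=\ell}^km_j=b(2^\ell)/2\qquad(1\le\ell\le k).$$
Mark each dyadic interval $(i2^\ell,(i+1)2^\ell]$ of level $\ell\le k$ with probability $m_\ell$. Give it a bit that equals one with probability $\alpha+\eta2^\ell/v$. All marks and bits are independent.

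Let $\xi_t$ be the bit of the largest marked interval containing $t$. Using fresh randomness for each $t$, draw $s_t$ uniformly from $(\theta,1]$ if $\xi_t=1$ and uniformly from $[0,\theta]$ otherwise.

That largest interval has level $\ell$ with probability $\pi_\ell=m_\ell\prod_{j>\ell}(1-m_j)\ge m_\ell/2$, whatever $t$ is. So the scores share one law. Put $\Gamma=\sum_{\ell=0}^km_\ell2^\ell$. Summation by parts gives
$$1+\sum_{\ell=1}^k2^{\ell-2}b(2^\ell)\le\Gamma\le1+\sum_{\ell=1}^k2^{\ell-1}b(2^\ell).$$
Since $b$ is nonincreasing, comparison with the dyadic pieces of $\sum_{j<v}b(j)$ yields
$$\frac{v\bar b(v)}4\le\Gamma\le v\bar b(v),\qquad\sum_\ell\pi_\ell2^\ell\ge\frac{v\bar b(v)}8 .\tag{6}$$

**The mixing.** Fix $t$ and $j\ge1$. A dyadic interval that meets both $[1,t]$ and $[t+j,\infty)$ is longer than $j$, and each level has at most one such interval. The probability $\epsilon$ that one of them is marked is thus at most $b(j)/2$.

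Given that none is marked, the past and future scores depend on disjoint sets of independent variables, so they have a product law $\nu$. Their unconditional joint law is at least $(1-\epsilon)\nu$, and the product of their marginals is at least $(1-\epsilon)^2\nu$. These two laws are therefore within $1-(1-\epsilon)^2\le b(j)$ in total variation. The cell lies in $\mathcal H_b$.

**The cost of estimation.** Take $v=w_n<2n$. Let $P_0$ and $P_1$ be the laws of the first $2n$ scores at $\eta=0$ and $\eta=h/2$, with marginals $F_0$ and $F_1$. Then $F_0$ is uniform on $[0,1]$, and $F_1(\theta)=\theta-\delta$, where by (6)
$$\delta=\frac h{2v}\sum_\ell\pi_\ell2^\ell\in\Big[\frac{h\,\bar b(v)}{16},\ \frac h2\Big].$$
The density of $F_1$ lies in $[1/2,3/2]$ on $[0,1]$. So every threshold $x$ satisfies
$$\delta\le|F_1(\theta)-F_1(x)|+|F_1(x)-\theta|\le\tfrac32\big(|F_0(x)-\theta|+|F_1(x)-\theta|\big).$$

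The scores are a function of the marks, the bits of the marked intervals that meet $[1,2n]$, and the uniform draws. Only the bits have different laws under the two tilts. At most $4n/2^\ell$ intervals of level $\ell$ meet $[1,2n]$. A Bernoulli law of mean $\alpha+x$ has divergence at most $x^2/\sigma^2$ from one of mean $\alpha$. Using $h^2\le\sigma^2$, (6) and the definition of $w_n$, we get
$$\mathrm{KL}(P_1\|P_0)\le\sum_\ell\frac{4n}{2^\ell}\,m_\ell\,\frac{h^24^\ell}{4v^2\sigma^2}\le\frac{n\Gamma}{v^2}\le\frac{n\bar b(v)}v\le1 .$$
By the two-point inequality, the gaps under the two laws sum to at least $\delta/(3e)$ at every $t\le2n$. Averaging over $t\in(n,2n]$ gives $\mathcal D\ge c\,\bar b(w_n)$.

**The cost of the budget.** Now take $\eta=0$ and $v=32\underline K_n$, so that $K_{2n}\le2K_n\le v/8$. Put
$$L=v\Big\lceil\frac8{\sigma^2\bar b(v)}\Big\rceil\le\frac{9v}{\sigma^2\bar b(v)} .$$
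Consider a window $I=(iL,(i+1)L]\subseteq(n,2n]$, and let $W=\sum_{t\in I}(\xi_t-\alpha)$. Conditioning on the marks and using (6) gives
$$\mathbb EW^2=\sigma^2L\sum_\ell\pi_\ell2^\ell\ge v^2 .$$
The dyadic intervals of length $v$ split $W$ into independent centred terms bounded by $v$. Hence $\mathbb EW^4\le3(\mathbb EW^2)^2+v^2\,\mathbb EW^2\le4(\mathbb EW^2)^2$. Hölder's inequality gives
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac v2 .$$

Given $\xi_t$, the past and the seed, the score $s_t$ is uniform on an interval of length at least $h$. The event $e_t\ne\xi_t$ requires it to lie between $\hat q_t$ and $\theta$. Thus $\mathbb P(e_t\ne\xi_t)\le\Delta_t/h$. Also
$$|W|\le|S_{iL}|+|S_{(i+1)L}|+\#\{t\in I:e_t\ne\xi_t\}.$$
Taking expectations gives $\sum_{t\in I}\Delta_t\ge h(v/2-v/4)=hv/4$.

If $n\ge4L$, at least $n/(2L)$ such windows fit in $(n,2n]$. Then $\mathcal D\ge hv/(8L)\ge h\sigma^2\bar b(v)/72$.

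If $n<4L$, then $\bar b(v)<36v/(\sigma^2n)$. This implies $\bar b(v)\le144\sigma^{-2}\,\bar b(w_n)$, by Lemma 1 when $v<w_n$ and by monotonicity otherwise. The cost of estimation then gives $\mathcal D\ge c\,\bar b(v)$ again.

In both cases $\bar b(v)\ge\bar b(\underline K_n)/32$ completes the proof. ∎

### A.4 Proof of Theorem 3

**The gap as a disagreement.** On a cell of $\mathcal H_0$, realize the binomial variable as $B_t=\#\{i\le t:F(s_i)>\theta\}$. It is a function of the order statistics, so it is independent of $(R_1,\dots,R_t)$. The joint law of all the $R_t$ and $B_t$ does not depend on $F$.

Almost surely, $F(s_t)>\theta$ exactly when $R_t\le B_t$. Since $s_t$ is independent of $\hat q_t$, every method satisfies
$$\Delta_t=\mathbb P\big(e_t\ne\mathbf 1\{R_t\le B_t\}\big).\tag{7}$$

**Part (a).** For Algorithm 2, $e_t=\mathbf 1\{R_t\le r_t\}$ almost surely. The earlier misses and $r_t$ are functions of earlier ranks and the rounding. So the conditional probability of a miss is $p_t$, and $r_t$, $R_t$ and $B_t$ are independent. By (7), $\Delta_t=\mathbb E|r_t-B_t|/t=\mathbb E\,c_t(r_t/t)$. The function $c_t$ is linear between consecutive multiples of $1/t$, so this equals $\mathbb E\,c_t(p_t)$.

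**The worst laws.** Fix a method that keeps $K$ through $T$, and a large integer $N$ with $\alpha N\notin\mathbb Z$. Consider scores $s_i=z_i+U_i/N$, where the $z_i$ are positive integers and the $U_i$ are independent and uniform on $(0,1)$. For a tuple $z=(z_1,\dots,z_t)$ with distinct entries, let $\nu_z$ be the law of $(e_1,\dots,e_t)$.

Colour each $t$-element set of positive integers by the list of the probabilities $\nu_z(e)$, over its $t!$ orderings $z$ and all $e\in\{0,1\}^t$, rounded down to multiples of $2^{-T}/N$. Apply Ramsey's theorem for $t=1,\dots,T$ in turn. We obtain an infinite set on which any two tuples with the same order pattern have laws $\nu_z$ within $1/N$ in total variation.

Draw the $z_i$ independently and uniformly from $N$ points of this set. The resulting cell lies in $\mathcal H_0$. Its density is one on $N$ disjoint intervals, and its $\theta$-quantile is interior to one of them.

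With probability at least $1-T^2/N$, the first $T$ scores fall in distinct intervals and avoid the one that holds the quantile. On this event the vector $(R_i,B_i)_{i\le T}$ is a function of $(z_1,\dots,z_T)$, and $(R_1,\dots,R_t)$ encodes the order pattern of $(z_1,\dots,z_t)$. So, for each $t$, the joint law of $(R_i,B_i)_{i\le T}$ and $(e_1,\dots,e_t)$ is within $(T^2+1)/N$ of a law under which $(e_1,\dots,e_t)$ is drawn from a kernel that depends only on $(R_1,\dots,R_t)$.

**The limit.** All these variables take finitely many values. Let $N\to\infty$ along a subsequence on which the kernels converge and the law of $(e_t,R_t,B_t)_{t\le T}$ converges to some $Q$. The budget holds $Q$-almost surely.

Under $Q$, the vector $(e_1,\dots,e_t)$ is conditionally independent of $(R_i,B_i)_{i\le T}$ given $(R_1,\dots,R_t)$. This has two consequences. First, $B_t$ is independent of $(e_1,\dots,e_t,R_t)$. Second, $R_t$ is independent of $(e_1,\dots,e_{t-1})$.

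Set $p_t=Q(e_t=1\mid e_1,\dots,e_{t-1})$. Given $(e_1,\dots,e_{t-1},B_t)$, the event $e_t=1$ has probability $p_t$ and the event $R_t\le B_t$ has probability $B_t/t$. The two indicators therefore differ with conditional probability at least $|p_t-B_t/t|$. By (7), along one sequence of cells,
$$\lim_N\Delta_t\ge\mathbb E_Q\,c_t(p_t)\qquad\text{for all }t\le T.\tag{8}$$

**Part (b).** Run Algorithm 2 at these levels. Level zero forces a cover and level one forces a miss. So on any score sequence the algorithm produces only miss histories of positive $Q$-probability, and it keeps the budget. By part (a), its misses have law $Q$ on $\mathcal H_0$ and its gap is the right side of (8).

**Part (c).** By (8) and the preceding paragraph, the minimax value is the minimum of $\mathbb E_Q\sum_ta_tc_t(p_t)$ over laws $Q$ of miss sequences that keep the budget. This is a finite-horizon control problem with state $S_{t-1}$ and action $p_t\in[0,1]$, and backward induction solves it. If one of the two successor values is infinite, the action must be $0$ or $1$. Otherwise the one-step objective is linear between multiples of $1/t$. In either case some action $r/t$ is optimal, which gives the stated recursion. ∎

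### A.5 Proof of Theorem 4

Let $Z$ be standard normal, and put $A(\mu)=\mathbb E|\mu-Z|=\mu(2\Phi(\mu)-1)+2\varphi(\mu)$. This function is convex with derivative $2\Phi-1$. Hence
$$A(\mu)+\mu w\ge H(w)\qquad(\mu\in\mathbb R,\ |w|\le1),\tag{9}$$
with equality at $\mu=-\Phi^{-1}((1+w)/2)$ when $|w|<1$.

The variable $Z_t=(B_t-\alpha t)/(\sigma\sqrt t)$ has unit variance and converges to $Z$ in law, hence also in the $1$-Wasserstein distance. So, uniformly in $p$,
$$\frac{\sqrt t}\sigma\,c_t(p)=A\Big(\frac{\sqrt t\,(p-\alpha)}\sigma\Big)+o(1).\tag{10}$$

**The function $\Lambda$.** The function $H$ is even, continuous on $[-1,1]$, smooth inside, and at most $\lambda_0$. For $\lambda>\lambda_0$ the solution of (1) is odd and has $g'\ge2(\lambda-\lambda_0)$. It therefore reaches $1$ at some point $\kappa(\lambda)\le1/(2(\lambda-\lambda_0))$, and it is $C^1$ on $[-\kappa(\lambda),\kappa(\lambda)]$.

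Its inverse solves $dx/dg=1/(2\lambda+xg-2H(g))$ on $0\le g\le1$. For $x\ge0$ the right side is strictly decreasing in $\lambda$, and it is Lipschitz in $(x,\lambda)$ while $\lambda$ stays away from $\lambda_0$. By comparison and continuous dependence, $\kappa(\lambda)$ is strictly decreasing and continuous.

The bound above shows that $\kappa(\lambda)\to0$ as $\lambda\to\infty$. At $\lambda=\lambda_0$ the solution of (1) is $g\equiv0$, so continuous dependence gives $\kappa(\lambda)\to\infty$ as $\lambda\downarrow\lambda_0$. Thus the inverse $\Lambda$ has the stated monotonicity and continuity. Since also $g'\le2\lambda+\kappa$ on $[0,\kappa]$,
$$\frac1{2\kappa}-\frac\kappa2\le\Lambda(\kappa)\le\frac1{2\kappa}+\lambda_0 .$$

**The lower bound at $\kappa=0$.** Take any method that keeps $K$ and any cell of $\mathcal H_0$. Write $\epsilon_t=\theta-F(\hat q_t)$ for the conditional mean of $e_t-\alpha$ given the past and the seed. Then
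$$\mathbb ES_T^2=\sum_{t\le T}\mathbb E\big[2S_{t-1}\epsilon_t+\sigma^2+(1-2\alpha)\epsilon_t\big].$$
It follows that $\sigma^2T\le K_T^2+\sum_{t\le T}(2K_t+1)\Delta_t$. Since $K_T^2=o(T)$ and $K_t\to\infty$, we get $\limsup K_t\Delta_t\ge\sigma^2/2$.

**The lower bound at $\kappa>0$.** Fix a method that keeps $K$, and let $d_t=\sup_{\mathcal H_0}\Delta_t$. We may assume $d_t\to0$. For each horizon $T$, Theorem 3(b) supplies levels with
$$\mathbb E|p_t-\alpha|\le\mathbb E\,c_t(p_t)\le d_t\qquad(t\le T),$$
where the first inequality is Jensen's. If $\kappa=\infty$, then (10) and $A\ge\lambda_0$ give the bound.

Otherwise fix $\kappa'>\kappa$. Let $g$ solve (1) at $\lambda=\Lambda(\kappa')$, and put $\Upsilon(x)=\int_0^xg$, which is $C^2$ on $[-\kappa',\kappa']$. For Algorithm 2 at these levels, set
$$X_t=\frac{S_t}{\sigma\sqrt t},\qquad\mu_t=\frac{\sqrt t\,(p_t-\alpha)}\sigma .$$
We have $|X_t|\le\kappa'$ from some fixed $t_0$ on. All error terms below are uniform in $T$. For $t>t_0$,
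$$X_t-X_{t-1}=\frac{e_t-\alpha}{\sigma\sqrt t}-\frac{X_{t-1}}{2t}+O(t^{-2}).$$
Given the earlier misses, this increment has mean $(\mu_t-X_{t-1}/2)/t+O(t^{-2})$ and second moment $\{1+O(|p_t-\alpha|)+o(1)\}/t$. Taylor's theorem, the uniform continuity of $g'$ and (10) give
$$\frac{\sqrt t\,d_t}\sigma+t\,\mathbb E[\Upsilon(X_t)-\Upsilon(X_{t-1})]\ge\mathbb E\Big[A(\mu_t)+\mu_tg-\tfrac12X_{t-1}g+\tfrac12g'\Big]-o(1),$$
with $g$ and $g'$ evaluated at $X_{t-1}$. By (9) and (1), the right side is at least $\lambda-o(1)$.

Divide by $t$ and sum over $t_0<t\le T$. The terms in $\Upsilon$ telescope to $O(1)$, so
$$\sum_{t_0<t\le T}\frac1t\cdot\frac{\sqrt t\,d_t}\sigma\ge(\lambda-o(1))\log T .$$
Hence $\limsup\sqrt t\,d_t\ge\sigma\Lambda(\kappa')$. Now let $\kappa'\downarrow\kappa$.

**Levels with prescribed marginals.** If $\kappa=0$, put $L_t^*=K_t-\frac12$. Otherwise fix $0<\kappa'<\kappa$ and put $L_t^*=\min(K_t-\frac12,\ \kappa'\sigma\sqrt t)$. Define $L_0=0$ and $L_t=\min(L_t^*,\,L_{t-1}+h)$. Then $0\le L_t-L_{t-1}\le h$.

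In both cases the increments of $L_t^*$ tend to zero. For $\kappa=0$ this follows from $K_t-K_{t-1}\le K_{t-1}/(t-1)$. So $L_t=L_t^*$ for all large $t$.

Let $X$ have a $C^1$ density $\rho$ on $\mathbb R$ that vanishes outside $(-1,1)$, and put
$$N_t=\big\lfloor\alpha t+L_tX+\tfrac12\big\rfloor .$$
Then $N_0=0$, $N_t-N_{t-1}\in\{0,1\}$ and $|N_t-\alpha t|\le K_t$. When the miss count so far is $j$, run Algorithm 2 at the level
$$p_t(j)=\mathbb P(N_t=j+1\mid N_{t-1}=j).$$
On any score sequence the miss count stays in the support of $N_t$, so the budget is kept. On $\mathcal H_0$, Theorem 3(a) and induction show that the miss count at time $t$ has the law of $N_t$. With $\pi_j=\mathbb P(N_{t-1}=j)$, we get
$$\Delta_t=\sum_j\pi_j\,\mathbb E\Big|p_t(j)-\alpha-\frac{\sigma Z_t}{\sqrt t}\Big| .\tag{11}$$

**The gap at these levels.** Write $L=L_{t-1}\to\infty$ and $\ell=L_t-L_{t-1}\to0$, and set $x_j=(j-\frac12-\alpha(t-1))/L$. Only the $O(L)$ indices with $|x_j|\le2$ matter, and the estimates below are uniform over them.

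The event $N_{t-1}=j$ says that $X=x_j+y/L$ with $y\in[0,1)$. On this event $N_t=j+1$ exactly when $y+\alpha+\ell X\ge1$. That condition reads $y\ge1-m_j$, where $m_j=\alpha+\ell x_j+O(\ell/L)$. By the uniform continuity of $\rho'$,
$$L\pi_j\,(p_t(j)-m_j)=\int_0^1\big(\mathbf 1\{y\ge1-m_j\}-m_j\big)\rho\Big(x_j+\frac yL\Big)dy=\frac{m_j(1-m_j)}{2L}\rho'(x_j)+o\Big(\frac1L\Big).$$
Also $L\pi_j=\rho(x_j)+o(1)$ and $m_j(1-m_j)=\sigma^2+o(1)$. So (11) is a Riemann sum of mesh $1/L$, and
$$\Delta_t=\int\mathbb E\Big|\rho(x)\Big(\ell x-\frac{\sigma Z}{\sqrt t}\Big)+\frac{\sigma^2\rho'(x)}{2L}\Big|\,dx+o\Big(\ell+\frac1L+\frac1{\sqrt t}\Big).\tag{12}$$

**The upper bound at $\kappa=0$.** Here $L\sim K_t$, and both $\ell$ and $t^{-1/2}$ are $o(1/L)$. So (12) gives $K_t\Delta_t\to\frac{\sigma^2}2\int|\rho'|$. A unimodal $\rho$ has $\int|\rho'|=2\max\rho$, and its maximum can be arbitrarily close to $\frac12$.

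**The upper bound at $\kappa>0$.** Here $L\sim\kappa'\sigma\sqrt t$ and $\ell\sim\kappa'\sigma/(2\sqrt t)$. Let $\tilde\rho$ be the density of $\kappa'X$. Then (12) gives
$$\frac{\sqrt t\,\Delta_t}\sigma\to J(\tilde\rho),\qquad J(\tilde\rho)=\int\mathbb E\Big|\tilde\rho(x)\Big(\frac x2-Z\Big)+\frac{\tilde\rho'(x)}2\Big|\,dx .$$
It remains to choose $\tilde\rho$. Let $g$ solve (1) at $\lambda=\Lambda(\kappa')$. On $(-\kappa',\kappa')$ set
$$\mu_*(x)=-\Phi^{-1}\Big(\frac{1+g(x)}2\Big),\qquad\rho_*(x)=\exp\Big(-\frac{x^2}2+2\int_0^x\mu_*\Big)\in(0,1].$$
Then $x/2+\rho_*'/(2\rho_*)=\mu_*$. Equality in (9), together with (1), gives
$$\rho_*A(\mu_*)=\rho_*\big(H(g)-\mu_*g\big)=\lambda\rho_*-\tfrac12(\rho_*g)' .$$

Take an even $C^1$ cutoff $\chi$ that is nonincreasing in $|x|$, equals one for $|x|\le\kappa'-\epsilon$, and has compact support in $(-\kappa',\kappa')$. Then $\chi'g=-|\chi'||g|$ and $\int|\chi'|=2$. The triangle inequality and integration by parts give
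$$J(\chi\rho_*)\le\int\chi\rho_*A(\mu_*)+\frac12\int|\chi'|\rho_*=\lambda\int\chi\rho_*+\frac12\int|\chi'|\rho_*(1-|g|).$$
The last term is at most $1-g(\kappa'-\epsilon)$, which tends to zero with $\epsilon$, while $\int\chi\rho_*$ stays bounded away from zero. Since $J$ is positively homogeneous, the density $\tilde\rho=\chi\rho_*/\int\chi\rho_*$ has $J(\tilde\rho)\le\Lambda(\kappa')+o(1)$ as $\epsilon\to0$. Letting $\kappa'\uparrow\kappa$ completes the proof. ∎
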